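\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathscr F}
\newcommand{\vi}{v_{\mathrm{init}}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\eg}{\eta_{\mathrm{gen}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Adam under Generalized Smoothness and Second-Moment Noise:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam is known to converge with high probability on $L_0$--$L_p$ smooth objectives, for every $p<2$, when its stochastic gradients satisfy only a generalized ABC bound on their second moments \citep{jin2026gen}. We give a short, self-contained proof of this theorem. The bias of the update, its random fluctuation and the error due to momentum are all bounded by one quantity, the realized sum of squared normalized gradients, which Adam's own recursion keeps logarithmic. The argument consists of one pathwise descent inequality and two applications of Markov's inequality. It recovers the original statement, including its explicit constants. It also admits larger stepsizes, and under global smoothness and bounded variance it lowers the bound on the objective from $\log^4(1/\delta)$ to $\log^2(1/\delta)$.
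\end{abstract}

\section{Introduction}

Adam \citep{kingma2015} averages its stochastic gradients and divides the average, coordinate by coordinate, by a running estimate of their size. It is often applied to objectives whose curvature grows with the gradient, a behavior modeled by generalized smoothness \citep{zhang2020}. For such objectives the usual descent estimates hold uniformly only on sublevel sets, so a convergence proof has to keep the iterates inside one.

This is difficult when the noise has no more than a second moment. Large samples are then only polynomially rare, and each sample biases the update by entering both its numerator and its denominator. \citet{li2023} left this case open, and \citet{jin2026gen} settled it. Their proof follows an augmented energy along an auxiliary sequence and splits its increments into three martingale terms and seven remainders. Controlling these takes two uses of Freedman's inequality, a moment comparison based on Doob's inequality, a second stopping time, and a separate interpolation argument for $p=0$.

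This paper proves the same theorem without those devices. Let $w_t$ be the stochastic gradient divided by Adam's denominator, scaled so that its coordinates lie in $[-1,1]$. For a suitable constant $\Gamma$, the variable
\[
X_t=\ip{\nabla f(\theta_t)}{w_t}+\Gamma\|w_t\|^2
\]
is bounded, its conditional mean dominates the descent we want, and its square is at most a multiple of $\|w_t\|^2$. One elementary exponential inequality therefore handles bias and fluctuation together. The price is a multiple of $\sum_t\|w_t\|^2$, which is also the price of momentum and curvature.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{A short proof at full strength.} We prove the high-probability theorem of \citet[Theorems~4.1 and~B.1]{jin2026gen}, with the same assumptions, stepsizes and constants. No conditional variance of a martingale has to be estimated.
\item \emph{One statement for both regimes.} The confidence-dependent stepsize of the general case and the confidence-free stepsize of the smooth case come from two choices of a free height $U$ in Theorem~\ref{thm:local}.
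\item \emph{Better parameters.} The factor $2^{-100}\mathcal R^{-48}$ in the original stepsize becomes $2^{-7}\mathcal R^{-3}$, and the smooth-case height drops from order $\log^4(1/\delta)$ to order $\log^2(1/\delta)$.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:prelim} gives the setting. Sections~\ref{sec:results} and~\ref{sec:sketch} present the result and outline the argument. The appendices contain the exact statements and complete proofs.

\section{Related Work}\label{sec:related}

\citet{li2023} localize Adam under generalized smoothness by stopping it when it leaves a region of bounded gradients, and \citet{hong2024} obtain high-probability rates for a broader light-tailed noise model. Under bounded variance and global smoothness, \citet{jin2026why} use the logarithmic size of the normalized energy to reach a $\delta^{-1/2}$ confidence dependence. \citet{jin2026gen} extend this to the present setting, and theirs is the only earlier proof of the theorem that we know of. Our gradient-growth estimate and our final de-preconditioning step follow their paper.

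The closest analysis in structure is that of \citet{jin2026heavy}, whose results are stated for globally smooth objectives with a uniform, possibly heavy-tailed, noise moment. They also stop on the objective value at the iterates and charge the pathwise errors to the normalized energy. Lemma~\ref{lem:descent} below has the same form as their stopped descent inequality, and they use the same logarithmic telescope. They work through auxiliary iterates, bound the bias by a decomposition into two-point laws, and then control the centered fluctuations through conditional variances. With a second moment available, the single estimate of Lemma~\ref{lem:conc} does the work of the last two steps.

The individual tools are established ones. The predictable surrogate denominator, its bias estimate and the logarithmic sum bound come from \citet{ward2020} and \citet{defossez2022}. The summation by parts for momentum is that of \citet{alacaoglu2020}. Lemma~\ref{lem:mart} is a standard supermartingale bound \citep{fan2015}, built on a scalar inequality familiar from \citet{cesabianchi2007}. Our contribution is the way these are combined through $X_t$.

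\section{Preliminaries}\label{sec:prelim}

Products, quotients, squares and square roots of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We use the convention $0^0=1$ and write $[x]_+=\max\{x,0\}$.

\subsection{Adaptive Moment Estimation (Adam)}

Fix $\theta_1\in\mathbb R^d$, $\beta_1\in[0,1)$, $\epsilon,\vi>0$ and an integer $T\ge2$. Starting from $m_0=0$ and $v_0=\vi\mathbf 1$, Adam draws a stochastic gradient $g_t$ at $\theta_t$ for $t=1,\dots,T-1$ and sets
\[
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad
\theta_{t+1}=\theta_t-\frac{\alpha\,m_t}{\sqrt{v_t}+\epsilon}.
\]

\paragraph{Theoretical calibration.}
Throughout, $\beta_2=1-1/T$ and $\alpha=\ba/\sqrt T$ with $\ba>0$.

\paragraph{Filtration.}
Let $\F_t$ be the history through the $t$-th sample, so that $\theta_t$ is $\F_{t-1}$-measurable. We write $\E_{t-1}=\E[\,\cdot\mid\F_{t-1}]$, $h_t=\nabla f(\theta_t)$ and $\xi_t=g_t-h_t$.

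\subsection{Analytic Assumptions}

\begin{assumption}[Lower boundedness]\label{ass:low}
The function $f:\mathbb R^d\to\mathbb R$ is $C^1$, and $f^*=\inf f$ is finite.
\end{assumption}

\begin{assumption}[$L_0$--$L_p$ smoothness]\label{ass:smooth}
For some $L_0,L_p>0$ and $p\in[0,2)$,
\[
\|\nabla f(y)-\nabla f(x)\|\le\bigl(L_0+L_p\|\nabla f(x)\|^p\bigr)\|y-x\|
\quad\text{whenever }\|y-x\|\le1/L_p.
\]
\end{assumption}

\begin{assumption}[Generalized ABC inequality]\label{ass:abc}
For some $A,B,C,\rho_1,\rho_2\ge0$ and all $t$,
\[
\E_{t-1}g_t=h_t,\qquad
\E_{t-1}\|g_t\|^2\le A\bigl(f(\theta_t)-f^*\bigr)^{\rho_1}+B\|h_t\|^{\rho_2}+C.
\]
\end{assumption}

\section{Results}\label{sec:results}

For a failure probability $\delta\in(0,1)$, put
\[
\Psi=f-f^*+1,\qquad \ell=1+\log(16/\delta),\qquad b=\frac{\beta_1}{1-\beta_1}.
\]
The original theorem bounds $\Psi$ at the points $z_1=\theta_1$ and $z_t=\theta_t+b(\theta_t-\theta_{t-1})$, $t\ge2$. We bound it there too, although these points play no part in our descent argument. The two regimes are distinguished by
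\[
\eg=\mathbf 1_{\{p>0\}}+\sqrt{A+[B-1]_++B\mathbf 1_{\{\rho_2\ne2\}}},
\]
which vanishes under global smoothness and bounded variance.

\begin{thm}[High-probability convergence, informal]\label{thm:informal}
Under Assumptions~\ref{ass:low}--\ref{ass:abc}, there is a prefactor with $\ba^{-1}=\mathcal O(d\,\ell^{\mathbf 1_{\{\eg>0\}}})$, independent of $\delta$ when $\eg=0$, such that with probability at least $1-\delta$,
\[
\max_{t\le T}\Psi(z_t)=\mathcal O\bigl(\ell^{\,2\cdot\mathbf 1_{\{\eg=0\}}}\bigr),\qquad
\frac1T\sum_{t=1}^{T-1}\|\nabla f(\theta_t)\|^2
=\widetilde{\mathcal O}\Bigl(\frac d{\sqrt{\delta T}}+\frac{d^2}T\Bigr).
\]
The hidden constants depend on the problem and initialization parameters but not on $d$, $T$ or $\delta$, and $\widetilde{\mathcal O}$ also hides powers of $\ell$.
\end{thm}

Appendix~\ref{app:formal} gives the explicit inequalities. \citet{jin2026gen} also derive expectation bounds by integrating their theorem over $\delta$, and they construct hard instances. We do not revisit those results.

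\section{Proof Sketch}\label{sec:sketch}

Stop the run when $\Psi(\theta_t)$ first exceeds $U/2$. Until then the gradient, the curvature and the noise level are bounded by a constant $\Gamma$. Let $Q=\sum_t\|w_t\|^2$ be the energy of the stopped run.

\paragraph{Pathwise descent.}
Summation by parts replaces momentum by the current normalized gradient. The objective rises by at most $-\ba\sum_t\ip{h_t}{w_t}+\mathcal O(\ba\Gamma(Q+d))$.

\paragraph{Bias and fluctuation together.}
Comparison with a predictable denominator gives $\E_{t-1}X_t\ge H_t/2$, where $H_t$ is a preconditioned version of $\|h_t\|^2$. Since $X_t^2\le4d\Gamma^2\|w_t\|^2$, an exponential Markov inequality gives
$\sum_t\ip{h_t}{w_t}\ge\frac12\sum_tH_t-\mathcal O(\Gamma(Q+d\ell))$.

\paragraph{From self-normalization to localization.}
Markov's inequality for the noise energy bounds the accumulator, and hence gives $Q=\mathcal O(d(\ell+\log\Gamma))$. The stepsize makes the total error at most $U/4$, so the run is never stopped. In the smooth bounded-variance case $\Gamma$ has order $\sqrt U$, which is why a fixed stepsize works with $U$ of order $\ell^2$.

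\paragraph{From localization to stationarity.}
The same accumulator bound removes the weights from $H_t$ and produces the factor $\delta^{-1/2}$.

\section{Conclusion}

The high-probability theory of Adam under second-moment noise rests on one estimate: the realized normalized energy bounds every error, and it is only logarithmically large. Generalized smoothness and ABC growth are needed only to supply constants on a sublevel set.

\appendix

\section{Formal Results}\label{app:formal}

\subsection{Local scales and the convergence bound}

Given $U\ge1$, call $R,\sigma\ge0$ \emph{local scales at height $U$} if the following conditions hold.
\begin{enumerate}
\item[(a)] $R\ge\max\{\sigma,\,1+b,\,1/\vi\}$.
\item[(b)] If $\Psi(x)\le U$ and $\|y-x\|\le1/R$, then $\|\nabla f(x)\|\le R\sqrt U$ and $\|\nabla f(y)-\nabla f(x)\|\le R\|y-x\|$.
\item[(c)] On the event $\{\Psi(\theta_t)\le U\}$, we have $\E_{t-1}\xi_t=0$ and $\E_{t-1}\|\xi_t\|^2\le\sigma^2$.
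\end{enumerate}

\begin{thm}[Convergence at a free height]\label{thm:local}
Suppose that Assumption~\ref{ass:low} holds and $\delta\in(0,1)$. Let $U\ge4\Psi(\theta_1)$, let $R,\sigma$ be local scales at height $U$, and let
\begin{equation}\label{eq:step}
0<\ba\le\frac{\min\{1,\sqrt U/\ell\}}{2^7d\,R^3}.
\end{equation}
With probability at least $1-\delta$, we have $\Psi(\theta_t)\le U/2$ and $\Psi(z_t)\le U$ for all $t\le T$, and
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^{T-1}\|\nabla f(\theta_t)\|^2
\le\frac{2U(\epsilon+\sqrt{\vi})}{\ba\sqrt T}+\frac{2U^2}{\ba^2T}+\frac{5U\sigma}{\ba\sqrt{\delta T}}.
\end{equation}
\end{thm}

\subsection{The original parameter scales}

To state the original theorem exactly, we recall its constants. With $q=\max\{1,(2-p)^{-1}\}$,
\begin{align*}
K&=\max\{(4L_p+1)^q,\sqrt{4L_0}\},\qquad
C_{\mathrm q}=1+\frac K{L_p}+\frac{L_0+L_pK^p}{2L_p^2},\\
\mathcal P&=3+7b+b^2+\Psi(\theta_1)+\|\nabla f(\theta_1)\|+L_0+L_p+C+\sqrt C+\epsilon+\vi^{-1}+\vi^{-3/2},\\
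G(U)&=KC_{\mathrm q}^{\,q}\,U^{\max\{1,p/(2-p)^2\}},\\
\mathcal V(U)&=AC_{\mathrm q}^{\rho_1}U^{\rho_1\max\{1,p/(2-p)\}}+\sup_{0\le a\le G(U)}[Ba^{\rho_2}-a^2]_+,\\
\mathcal R(U)&=\mathcal P+L_p[G(U)^p-1]_++\mathcal V(U)+\sqrt{\mathcal V(U)}
+\mathbf 1_{\{p>0\}}\sqrt{2G(U)^2/(U+1)}.
\end{align*}

\begin{thm}[{\citealp[Theorem~B.1]{jin2026gen}}]\label{thm:orig}
Suppose that Assumptions~\ref{ass:low}--\ref{ass:abc} hold, $T\ge10$ and $\delta\in(0,1)$. Let
\[
U_\delta=2^{20}\mathcal P^8\ell^{\,4\cdot\mathbf 1_{\{\eg=0\}}},\qquad
0<\ba\le2^{-100}d^{-1}\ell^{-\mathbf 1_{\{\eg>0\}}}\mathcal R(U_\delta)^{-48}.
\]
With probability at least $1-\delta$, we have $\max_{t\le T}\Psi(z_t)\le U_\delta$ and
\[
\frac1T\sum_{t=1}^{T-1}\|\nabla f(\theta_t)\|^2
\le\frac{8U_\delta(\epsilon+\sqrt{\vi})}{\ba\sqrt T}+\frac{32U_\delta^2}{\ba^2T}
+\frac{16U_\delta\sqrt{C+\mathcal V(U_\delta)}}{\ba\sqrt{\delta T}}.
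\]
\end{thm}

\section{Gradient growth and martingale tools}

\begin{lemma}[Local scales exist]\label{lem:scales}
Under Assumptions~\ref{ass:low}--\ref{ass:abc}, the numbers $R=\mathcal R(U)$ and $\sigma=\sqrt{C+\mathcal V(U)}$ are local scales at every height $U\ge1$.
\end{lemma}

\begin{proof}
Condition (a) is immediate from the definitions, as is $R\ge\max\{3,L_0+L_p\}$.

Let $\Psi(x)\le U$, and put $a=\|\nabla f(x)\|$ and $L=L_0+L_pa^p$. By Assumption~\ref{ass:smooth}, a step of length $r=\min\{a/L,1/L_p\}$ against the gradient lowers $f$ by at least $ra-Lr^2/2\ge ra/2$. Hence $ra\le2U$. Since $L\le2\max\{L_0,L_pa^p\}$, it follows that
\[
a\le\max\bigl\{\sqrt{4L_0U},\,(4L_pU)^{1/(2-p)},\,2L_pU\bigr\}\le KU^q\le G(U).
\]
The last step uses $C_{\mathrm q}\ge1$ and $q\le\max\{1,p/(2-p)^2\}$.

Therefore $L\le L_0+L_p+L_p[G(U)^p-1]_+\le R$. As $1/R\le1/L_p$, this is the Lipschitz bound in (b). If $p>0$, the last summand of $\mathcal R(U)$ gives $a\le G(U)\le R\sqrt U$. If $p=0$, subdividing segments shows that $\nabla f$ is globally $L$-Lipschitz. We may then take $r=a/L$, which gives $a^2\le2LU\le R^2U$. This proves (b).

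Finally, on $\{\Psi(\theta_t)\le U\}$ we have $\|h_t\|\le G(U)$, so Assumption~\ref{ass:abc} gives
\[
\E_{t-1}\|\xi_t\|^2\le AU^{\rho_1}+B\|h_t\|^{\rho_2}-\|h_t\|^2+C\le\sigma^2.\qedhere
\]
\end{proof}

\begin{lemma}[Concentration with realized squares]\label{lem:mart}
Let $X_1,\dots,X_n$ be adapted, with $|X_t|\le c/2$ for a constant $c>0$. With probability at least $1-\delta/2$,
\[
\sum_tX_t\ge\sum_t\E_{t-1}X_t-\frac1c\sum_tX_t^2-c\log(2/\delta).
\]
\end{lemma}

\begin{proof}
For $|y|\le1/2$, the Taylor series gives $\log(1-y)\ge-y-y^2$. With $y_t=X_t/c$, we get $\E_{t-1}e^{-y_t-y_t^2}\le1-\E_{t-1}y_t\le e^{-\E_{t-1}y_t}$. Thus $\exp\sum_t(\E_{t-1}y_t-y_t-y_t^2)$ has mean at most one, and Markov's inequality gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}

Rescale the algorithm by setting
\[
V_t=Tv_t,\qquad D_t=\sqrt{V_t}+\epsilon\sqrt T,\qquad w_t=g_t/D_t,\qquad s_t=m_t/D_t.
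\]
Then $V_t=\beta_2V_{t-1}+g_t^2$ and $\theta_{t+1}=\theta_t-\ba s_t$. Define
\[
N=\max\{n\le T-1:\Psi(\theta_t)\le U/2\text{ for all }t\le n\},\qquad
Q=\sum_{t\le N}\|w_t\|^2,\qquad \Gamma=R\sqrt U,
\]
where all sums over time start at $t=1$. Note that $N\ge1$, that $\{t\le N\}\in\F_{t-1}$, and that $\|h_t\|\le\Gamma$ for $t\le N$. By (a), $\Gamma\ge R\ge\max\{1,\sigma,1/\vi\}$.

\subsection{Deterministic normalized estimates}

\begin{lemma}\label{lem:norm}
On every path, for $1\le t\le T-1$, the bounds
\[
|w_t|\le1,\qquad |s_t|\le2,\qquad |D_{t-1}/D_t-1|\le|w_t|+1/T
\]
hold in each coordinate. Moreover,
\[
\sum_{t\le N}\|s_t\|^2\le4Q,\qquad
Q\le\sum_{i=1}^d\Bigl(1+\log\frac{V_{N,i}}{T\vi}\Bigr).
\]
\end{lemma}

\begin{proof}
We use $\beta_2^{-1/2}\le1+1/T$ and $\beta_2^{-(T-1)}\le e$, and work in one coordinate. The recursion for $V_t$ gives $|g_t|\le D_t$ and $\sqrt{\beta_2}\,D_{t-1}\le D_t\le D_{t-1}+|g_t|$. These prove the first and third bounds. They also give $D_k\le2D_t$ for $k\le t$, so
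\[
|s_t|\le2\sum_{k\le t}(1-\beta_1)\beta_1^{t-k}|w_k|.
\]
The weights $(1-\beta_1)\beta_1^{t-k}$ sum to at most one over either index. Hence $|s_t|\le2$, and Jensen's inequality gives $\sum_{t\le N}s_t^2\le4\sum_{t\le N}w_t^2$. The last bound follows by summing
\[
w_t^2\le\frac{g_t^2}{V_t}=1-\frac{\beta_2V_{t-1}}{V_t}\le\log\frac{V_t}{\beta_2V_{t-1}}.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:norm}, (a) and \eqref{eq:step},
\begin{equation}\label{eq:short}
\|\theta_{t+1}-\theta_t\|,\ \|z_t-\theta_t\|\le2(1+b)\sqrt d\,\ba\le\frac1{4R},
\qquad R\ba\le\Gamma.
\end{equation}
Integrating (b) along a segment gives, for $\Psi(x)\le U$ and $\|y-x\|\le1/R$,
\begin{equation}\label{eq:taylor}
\Psi(y)\le\Psi(x)+\ip{\nabla f(x)}{y-x}+\tfrac R2\|y-x\|^2.
\end{equation}

\subsection{The localized descent inequality}

\begin{lemma}\label{lem:descent}
On every path,
\[
\Psi(\theta_{N+1})\le\Psi(\theta_1)-\ba\sum_{t\le N}\ip{h_t}{w_t}+\ba\Gamma\bigl[(6b+2)Q+4b\sqrt d\,\bigr].
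\]
\end{lemma}

\begin{proof}
Put $h_0=h_1$ and $I_t=\ip{h_t}{s_t}$, so that $I_0=0$. Summing \eqref{eq:taylor} along the iterates and using \eqref{eq:short} gives
\[
\Psi(\theta_{N+1})\le\Psi(\theta_1)-\ba\sum_{t\le N}I_t+2\ba\Gamma Q.
\]
The momentum recursion can be written as $m_t=g_t-b(m_t-m_{t-1})$. Its inner product with $h_t/D_t$ is
\[
I_t=\ip{h_t}{w_t}-b(I_t-I_{t-1})+b\ip{r_t}{s_{t-1}},
\qquad r_t=h_t\Bigl(\frac{D_{t-1}}{D_t}-1\Bigr)+(h_t-h_{t-1}).
\]
For $t\le N$, Lemma~\ref{lem:norm}, (b) and \eqref{eq:short} give $\|r_t\|\le\Gamma(\|w_t\|+1/T+\|s_{t-1}\|)$. By Cauchy--Schwarz and Lemma~\ref{lem:norm},
\[
\sum_{t\le N}\|r_t\|\,\|s_{t-1}\|\le\Gamma(2Q+2\sqrt d+4Q).
\]
The differences $I_t-I_{t-1}$ sum to $I_N\le2\Gamma\sqrt d$. Hence
$\sum_{t\le N}I_t\ge\sum_{t\le N}\ip{h_t}{w_t}-b\Gamma(6Q+4\sqrt d)$, which proves the lemma.
\end{proof}

\subsection{One stopped concentration estimate}

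Define the $\F_{t-1}$-measurable quantities
\[
\widetilde V_t=\beta_2V_{t-1}+h_t^2+\sigma^2\mathbf 1,\qquad
\widetilde D_t=\sqrt{\widetilde V_t}+\epsilon\sqrt T,\qquad
H_t=\sum_{i=1}^d\frac{h_{t,i}^2}{\widetilde D_{t,i}}.
\]

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$,
\[
\sum_{t\le N}\ip{h_t}{w_t}\ge\frac12\sum_{t\le N}H_t-2\Gamma Q-4d\,\Gamma\log(2/\delta).
\]
\end{lemma}

\begin{proof}
Work on $\{t\le N\}$, fix a coordinate, and drop the indices $t,i$. The numbers $\sqrt V$ and $\sqrt{\widetilde V}$ are the lengths of the vectors $(\sqrt{\beta_2V_{t-1}},g,0)$ and $(\sqrt{\beta_2V_{t-1}},h,\sigma)$. By the triangle inequality and (c),
\[
\E_{t-1}(\widetilde D-D)^2\le\E_{t-1}\xi^2+\sigma^2\le2\sigma^2.
\]
Since $\widetilde Dw=g+(\widetilde D-D)w$ and $\E_{t-1}g=h$, Cauchy--Schwarz gives
\[
\widetilde D\,\E_{t-1}[hw]\ge h^2-|h|\sqrt{2\sigma^2\,\E_{t-1}w^2}\ge\tfrac12h^2-\sigma^2\,\E_{t-1}w^2.
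\]
Divide by $\widetilde D$, use $\sigma^2/\widetilde D\le\sigma\le\Gamma$, and sum over the coordinates. This shows that
\[
X_t=\mathbf 1_{\{t\le N\}}\bigl(\ip{h_t}{w_t}+\Gamma\|w_t\|^2\bigr)
\quad\text{satisfies}\quad
\E_{t-1}X_t\ge\tfrac12\mathbf 1_{\{t\le N\}}H_t.
\]
Because $\|w_t\|\le\sqrt d$, we also have $|X_t|\le2\Gamma\sqrt d\,\|w_t\|\le2d\,\Gamma$. Apply Lemma~\ref{lem:mart} to $X_1,\dots,X_{T-1}$ with $c=4d\,\Gamma$, and note that $c^{-1}\sum_tX_t^2\le\Gamma Q$.
\end{proof}

\subsection{Closing the stopped descent}

By (c), $\E\sum_{t\le N}\|\xi_t\|^2\le T\sigma^2$. Markov's inequality therefore gives $\sum_{t\le N}\|\xi_t\|^2\le2T\sigma^2/\delta$ with probability at least $1-\delta/2$. From now on, work on the intersection of this event with that of Lemma~\ref{lem:conc}. It has probability at least $1-\delta$.

Let $S=T^{-1}\sum_{t\le N}\|h_t\|^2$, so that $S\le\Gamma^2$. Unrolling the recursion for $V_t$ and using $g_t^2\le2h_t^2+2\xi_t^2$ gives
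\begin{equation}\label{eq:acc}
V_{t,i},\ \widetilde V_{t,i}\le T\bigl(\vi+2S+5\sigma^2/\delta\bigr)\qquad(t\le N,\ i\le d).
\end{equation}
In particular, $V_{N,i}/(T\vi)\le8\Gamma^3/\delta$. Since $3\log\Gamma\le2\Gamma$, Lemma~\ref{lem:norm} yields
\[
Q\le d(\ell+2\Gamma)\le M,\qquad\text{where } M=3dR\max\{\ell,\sqrt U\}.
\]
The numbers $\sqrt d$ and $d\log(2/\delta)$ are also at most $M$. Combining Lemmas~\ref{lem:descent} and~\ref{lem:conc}, and using $10b+8\le10R$ and \eqref{eq:step}, we obtain
\begin{equation}\label{eq:close}
\Psi(\theta_{N+1})+\frac\ba2\sum_{t\le N}H_t
\le\Psi(\theta_1)+(10b+8)\ba\Gamma M
\le\frac U4+\frac{30}{2^7}U\le\frac U2.
\end{equation}
Thus $\Psi(\theta_{N+1})\le U/2$, and the maximality of $N$ forces $N=T-1$. So $\Psi(\theta_t)\le U/2$ for all $t\le T$. By \eqref{eq:short} and \eqref{eq:taylor}, also $\Psi(z_t)\le U/2+\sqrt U/4+1/32\le U$.

\subsection{De-preconditioning}

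We have $TS\le(\max_{t\le N,\,i}\widetilde D_{t,i})\sum_{t\le N}H_t$, and \eqref{eq:close} bounds the last sum by $U/\ba$. With $\kappa=U/(\ba\sqrt T)$, the bound \eqref{eq:acc} now gives
\[
S\le\kappa\bigl(\epsilon+\sqrt{\vi}+\sigma\sqrt{5/\delta}\bigr)+\kappa\sqrt{2S}.
\]
Since $\kappa\sqrt{2S}\le S/2+\kappa^2$ and $2\sqrt5\le5$, this proves \eqref{eq:rate} and completes the proof of Theorem~\ref{thm:local}.\qed

\subsection{Proof of Theorems~\ref{thm:orig} and~\ref{thm:informal}}

Apply Theorem~\ref{thm:local} with the local scales of Lemma~\ref{lem:scales}.

For Theorem~\ref{thm:orig}, take $U=U_\delta$, which is at least $4\mathcal P\ge4\Psi(\theta_1)$. The minimum in \eqref{eq:step} is always at least $1/\ell$. It equals $1$ when $\eg=0$, because then $\sqrt{U_\delta}\ge\ell$. Every stepsize allowed in Theorem~\ref{thm:orig} therefore satisfies \eqref{eq:step}, and \eqref{eq:rate} implies the stated bound.

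For Theorem~\ref{thm:informal} with $\eg>0$, take $U=4\Psi(\theta_1)$ and $\ba^{-1}=2^7d\,\mathcal R(U)^3\ell$. If $\eg=0$, then $p=A=0$ and $Ba^{\rho_2}\le a^2$ for all $a\ge0$. Hence $\mathcal V(U)=0$ and $\mathcal R(U)=\mathcal P$ at every height, and we take $U=4\Psi(\theta_1)\ell^2$ and $\ba^{-1}=2^7d\,\mathcal P^3$. In both cases \eqref{eq:step} holds, and Theorem~\ref{thm:local} gives the claimed orders.\qed

\end{document}
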